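# Bayes Redundancy for Log-Concave Priors on Parametric and Nonparametric Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This correspondence evaluates the Bayes redundancy, or mutual information, of $n$ independent observations whose common density is drawn from a log-concave prior. Log-concavity refers to the linear structure of the densities, and the prior may have any finite or infinite dimension. The redundancy is always at least an absolute constant times a log-determinant formed from the prior covariance. A matching upper bound holds under a negative moment condition. Without that condition it holds up to a logarithmic factor, which cannot be removed. A second covariance, taken after one auxiliary Gaussian observation, closes this gap: the two covariances determine the redundancy and the one-step prediction error within absolute constants, for every log-concave prior and every $n$. Minimax and pointwise lower bounds follow. The proofs use the slicing theorem of Klartag and Lehec.**

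## I. Introduction

The coding complexity $\frac k2\log n$ of a regular parametric model can be read off from a mutual information, which Clarke and Barron [7] expanded for smooth priors. Yu [19] carried this approach over to smooth nonparametric classes. She remarked that there seemed to be no prior on such a class whose mutual information could be approximated analytically, and she bounded the information of a finite hypercube subclass instead. She also suggested that the two cases have one feature in common, namely densities at Hellinger distance $n^{-1/2}$ from one another.

We give one formula that covers both cases for a large family of priors. Call a prior $w$ on densities *log-concave* if, for every finite partition of the sample space, the vector of cell probabilities has a log-concave law. Examples are the uniform prior on any finite-dimensional convex class, Dirichlet mixture weights with parameters at least one, and random series with uniform, Laplace or Gaussian coefficients conditioned to lie in a convex class of densities.

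Let $f\sim w$ and $\bar f=Ef$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel $\mathrm{Cov}(f(x),f(y))/\sqrt{\bar f(x)\bar f(y)}$, and put

$$L_n=\frac12\sum_j\log(1+n\lambda_j),\qquad d_n=\sum_j\frac{n\lambda_j}{1+n\lambda_j}\le 2L_n .$$

The effective dimension $d_n$ is a smoothed count of the directions in which the prior spreads farther than $n^{-1/2}$. We prove that the Bayes redundancy $I_n$ of every log-concave prior satisfies

$$\max\{cL_n,\;L_n-Cd_n\}\le I_n\le L_n+Cd_n\log(2+n/d_n).$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change from line to line. No smoothness, independence of coordinates, or bound on likelihood ratios is assumed.

The logarithm comes from densities that approach zero. If $\bar f(x)/f(x)$ has a uniformly bounded moment of order $3/2$, then $I_n=L_n+O(d_n)$, and the $n$th symbol is predicted with error of order $d_n/n$. These are finite-sample forms of the laws $\frac k2\log n$ and $\frac k{2n}$ that remain valid in infinite dimension. Our main result, Theorem 1, also finds the exact order of both quantities without the moment condition.

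## II. A Review

Densities are taken with respect to a $\sigma$-finite measure on a standard Borel space. Given $f\sim w$, let $X_1,X_2,\ldots$ be independent with density $f$. Write $D$ for Kullback–Leibler divergence and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\le D(f\|g)$. The Bayes redundancy is

$$I_n=I(f;X^n)=\min_{q_n}E\,D(f^n\|q_n),$$

where $q_n$ ranges over joint densities, or idealized codes. Its increments are the Bayes prediction errors

$$r_n=I_n-I_{n-1}=E\,D\big(f\,\|\,E[f\mid X^{n-1}]\big),$$

which are nonincreasing in $n$. We also consider the Hellinger risk $\rho_n=\inf_{\hat f}EH^2(f,\hat f(X^n))$. Thus $\rho_n\le r_{n+1}\le r_n$.

For a fixed regular $k$-dimensional model, Clarke and Barron [7] expanded $I_n$ through the constant term as $n\to\infty$. Rissanen [15] showed that no code improves on the leading term outside a null set of parameters, and Rissanen, Speed and Yu [16] gave a counterpart for the Lipschitz class. For general priors, Haussler and Opper [10] bounded $I_n$ below through the prior masses of Hellinger balls, and above through those of divergence balls. These masses must then be estimated. Yu [19] did so by using the product structure of her prior. Metric entropy gives minimax rates when $D$ and $H^2$ are comparable [10], [18], but it does not evaluate a given prior.

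Some one-sided bounds use second moments. Seeger, Kakade and Foster [17] bounded the redundancy of Gaussian process methods from above by a log-determinant. Aras, Lee, Pananjady and Courtade [1] bounded the information of a log-concave prior from above by its dimension, its variance and the average Fisher information. In our setting the dimension and the average Fisher information can both be infinite.

We use the following facts about log-concave laws.

**(P1)** Log-concavity is preserved by affine maps, independent products, weak limits, and reweighting by a log-concave function [4], [6].

**(P2)** A real log-concave $Y$ satisfies $E|Y|^p\le C(E|Y|)^p$ for $1\le p\le6$ [4].

**(P3)** A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|z|}$ at $z$ [11].

**(P4)** If a density is $e^{-n|z|^2/2}$ times a log-concave function, the eigenvalues of its covariance are at most $1/n$ [5].

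**(P5)** There is an absolute $c_0\in(0,1]$ such that every log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is bounded by $\det(2\pi e\,c_0\Sigma)^{-1/2}$.

Fact (P5) is Bourgain's slicing conjecture, proved by Klartag and Lehec [12] using a bound of Guan [9]. See [6] for the equivalence of its forms for convex bodies and for densities.

Bobkov and Madiman [3] stated slicing in terms of entropy. Marsiglietti and Kostina [14] combined entropy bounds of this kind with Shannon's lower bound on the rate-distortion function, and Lemma 1 below is a dimension-free version of that argument. Observing a log-concave vector in Gaussian noise is the basis of Eldan's stochastic localization [8]; see also [9], [12], [13]. We use such an observation as the first stage of a two-part description, in the manner of Barron and Cover [2]. The additional difficulty with samples from a density is that the noise level depends on the unknown $f$ and degenerates where $f$ is small.

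## III. Redundancy Under Log-Concave Priors: Bounds From Two Covariances

We first take $w$ to be of finite dimension $k\ge1$, and remove this restriction at the end. Discard the set where $\bar f=0$, and put $\|v\|^2=\int v^2/\bar f$. By (P2),

$$\sum_j\lambda_j=\int\frac{\mathrm{Var}\,f}{\bar f}\le C. \tag{1}$$

Expand

$$f=\bar f+\sum_{j=1}^k\theta_j\phi_j ,$$

where the $\phi_j$ are orthonormal for $\|\cdot\|$ and integrate to zero. The vector $\theta$ is log-concave and bounded, and its coordinates are centered and uncorrelated with variances $\lambda_j>0$. Outside a null set of $x$, each $f(x)$ is a nonnegative affine function of $\theta$. For an observation $V$, write

$$f_V(x)=E[f(x)\mid V],\qquad v_V(x)=\mathrm{Var}(f(x)\mid V).$$

We allow any positive real subscript in $L_t$. The first lemma says that $f$ is as hard to describe as a Gaussian vector with variances $c_0\lambda_j$. The event $A$ in it is needed only in Section IV.

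*Lemma 1:* Let $f$ be drawn from $w$ conditioned on an event $A$ with $w(A)>0$, and keep the norm and the eigenvalues of $w$. For every observation $V$ and every $t>0$,

$$I(f;V)+\frac t2E\|f-f_V\|^2\ge L_{c_0t}+\log w(A).$$

*Proof:* Define $\lambda_j'$ by the conditional differential entropy

$$h(\theta_j\mid\theta_1,\ldots,\theta_{j-1})=\tfrac12\log(2\pi e\lambda_j'),$$

and let $\delta_j=E\,\mathrm{Var}(\theta_j\mid V)$. The chain rule and the maximum entropy property of the Gaussian law give

$$I(f;V)=\sum_jI(\theta_j;V\mid\theta_1,\ldots,\theta_{j-1})\ge\frac12\sum_j\log\max\{1,\lambda_j'/\delta_j\}.$$

Since $1+t\lambda_j'\le\max\{1,\lambda_j'/\delta_j\}\,e^{t\delta_j}$, the left side of the lemma is at least $\frac12\sum_j\log(1+t\lambda'_j)$.

Put $u_j'=\log\lambda_j'$ and $u_j=\log(c_0\lambda_j)$. Apply (P5) to the law of $(\theta_1,\ldots,\theta_m)$ under $w$. Conditioning on $A$ multiplies its density by at most $1/w(A)$, and an entropy is at least minus the logarithm of the supremum of the density. Hence

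$$\sum_{j\le m}(u_j'-u_j)\ge2\log w(A),\qquad 1\le m\le k.$$

The function $\psi(u)=\log(1+te^u)$ is convex. The numbers $\psi'(u_j)$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts therefore gives

$$\sum_j\big(\psi(u_j')-\psi(u_j)\big)\ge\sum_j\psi'(u_j)(u'_j-u_j)\ge2\log w(A).\qquad\square$$

Now fix $n$. The *Gaussian observation* associated with $w$ is

$$U=\theta+Z/\sqrt n,$$

where $Z$ is standard normal and independent of $f$ and the data. With $a_j=n\lambda_j/(1+n\lambda_j)$, define the best linear estimate of $f$ from $U$, its residual, and the residual variance by

$$g=\bar f+\sum_ja_jU_j\phi_j,\qquad \zeta=f-g,\qquad\tau^2(x)=E\zeta^2(x).$$

The maximum entropy property and a direct calculation give

$$I(f;U)\le L_n,\qquad E\|f-f_U\|^2\le\int\frac{\tau^2}{\bar f}=\frac{d_n}n. \tag{2}$$

*Lemma 2:* For every $m\ge0$,

$$E\|f-f_{X^m}\|^2\le\sum_j\frac{\lambda_j}{1+m\lambda_j}.$$

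If $m=\lfloor n/2\rfloor$, then $I(f;U\mid X^m)\le Cd_n$.

*Proof:* The first claim is immediate for $m=0$. Otherwise let $S_j=m^{-1}\sum_{i\le m}\phi_j(X_i)/\bar f(X_i)$. Then $E[S_j\mid f]=\theta_j$ and $E\,\mathrm{Var}(S_j\mid f)\le1/m$. The estimate $m\lambda_jS_j/(1+m\lambda_j)$ of $\theta_j$ thus has mean squared error at most $\lambda_j/(1+m\lambda_j)$.

Comparing the conditional law of $U$ with the normal law of mean $E[\theta\mid X^m]$ and coordinate variances $1/n$ gives

$$I(f;U\mid X^m)\le\frac n2E\|f-f_{X^m}\|^2.$$

Finally, $1+n\lambda_j\le C(1+m\lambda_j)$ by (1), because $n\le2m+1$. $\square$

The norm $\|\cdot\|$ overstates the Hellinger distance where $f$ is much larger than $\bar f$. The next lemma corrects for this.

*Lemma 3:* For each $K>0$ there is a number $M_K$, depending only on $K$, such that every observation $V$ that includes $U$ satisfies

$$I(f;V)+M_K\,n\,E\int\frac{v_V}{\max\{\bar f,f_V\}}\ge L_n+Kd_n .$$

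*Proof:* For $b\ge1$ and $0\le a\le1$, concavity gives $\log(1+(b-1)a)\ge a\log b$. Taking $a=a_j$ and summing, we get $L_{bn}\ge L_n+\frac12d_n\log b$. Lemma 1 with $b=e^{2K+2}$ then yields

$$I(f;V)+\frac{bn}{2c_0}E\int\frac{v_V}{\bar f}\ge L_n+(K+1)d_n. \tag{3}$$

Fix $x$ and $\Lambda\ge1$. The event $\{f_V>\Lambda\bar f\}$ has probability at most $1/\Lambda$. Also $v_V\le E[\zeta^2\mid V]$, since $g$ is a function of $V$. The variable $\zeta(x)$ is log-concave, so the Cauchy–Schwarz inequality and (P2) give

$$E\big[v_V1\{f_V>\Lambda\bar f\}\big]\le C\Lambda^{-1/2}\tau^2 .$$

Consequently

$$E\int\frac{v_V}{\bar f}\le\Lambda\,E\int\frac{v_V}{\max\{\bar f,f_V\}}+C\Lambda^{-1/2}\frac{d_n}n .$$

Choose $\Lambda$, depending only on $K$, so that the last term contributes at most $d_n$ to (3). $\square$

Where $f$ is much smaller than $\bar f$, the norm understates the divergence. To measure this effect, define

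$$\beta=\operatorname*{ess\,sup}_x\Big(E\big(\bar f(x)/f(x)\big)^{3/2}\Big)^{2/3}\in[1,\infty],\qquad\beta_n=\min\{\beta,\ \log(2+n/d_n)\}.$$

*Lemma 4:*

$$E\int\frac{v_U}{f_U}\le C\beta_n\frac{d_n}n,\qquad\quad E\int f_U\,1\{f<f_U/2\}\le C\frac{d_n}n .$$

*Proof:* Fix $x$. If $\tau(x)=0$, then $f(x)$ is constant and contributes nothing. Otherwise $(g(x),\zeta(x))$ is a log-concave pair. Its coordinates are uncorrelated, with means $\bar f$ and $0$ and with positive variances $\sigma^2$ and $\tau^2$. By (P3) its density at $(y,z)$ is at most

$$\frac C{\sigma\tau}\exp\Big(-\frac{c|y-\bar f|}\sigma-\frac{c|z|}\tau\Big).$$

For $p=2,3$, integration over $z$ gives

$$T_p:=E\frac{(|\zeta|+\tau)^p}{(|g|+\tau)^{p-1}}\le C\tau^p\int\frac{\sigma^{-1}e^{-c|y-\bar f|/\sigma}}{(|y|+\tau)^{p-1}}\,dy .$$

The range $|y|\ge\bar f/2$ contributes at most $C\bar f^{\,1-p}$ to the integral. On the remaining range the numerator is at most $C/\bar f$, whatever the value of $\sigma$. Since $\tau^2\le\mathrm{Var}\,f\le C\bar f^2$, we obtain

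$$T_2\le C\frac{\tau^2}{\bar f}\log\Big(2+\frac{\bar f}\tau\Big),\qquad T_3\le C\frac{\tau^2}{\bar f}. \tag{4}$$

Let $b=E[\zeta^2\mid U]^{1/2}$, so that $|f_U-g|\le b$ and $v_U\le b^2$. The posterior given $U$ is log-concave, so also $v_U\le Cf_U^2$. It follows that

$$\frac{v_U}{f_U}(|g|+\tau)\le v_U+(b+\tau)\frac{v_U}{f_U}\le C(b+\tau)^2 .$$

As $g$ is a function of $U$, this gives $E[v_U/f_U]\le CT_2$. Now integrate (4) over $x$, and apply Jensen's inequality with the probability density $n\tau^2/(d_n\bar f)$. Because $\int\tau\le(d_n/n)^{1/2}$, the result is the first claim with $\log(2+n/d_n)$ in place of $\beta_n$.

The same claim with $\beta$ follows from Hölder's inequality, Jensen's inequality and (P2):

$$E\frac{v_U}{f_U}\le E\frac{\zeta^2}{f_U}\le(E\zeta^6)^{1/3}\big(Ef_U^{-3/2}\big)^{2/3}\le C\beta\frac{\tau^2}{\bar f}.$$

On the event $\{f<f_U/2\}$ we have $f_U\le2(f_U-f)\le2(|\zeta|+b)$, and hence $|g|\le3(|\zeta|+b)$. Therefore

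$$f_U\,1\{f<f_U/2\}\le18\,\frac{(|\zeta|+b+\tau)^3}{(|g|+\tau)^2}.$$

Since $b^3\le E[|\zeta|^3\mid U]$, the expectation is at most $CT_3$. Integrating (4) proves the second claim. $\square$

The second bound of Lemma 4 has no logarithm. It lets us replace $\bar f$ by $f_U$ once, with no further correction.

Let $w_U$ be the posterior given $U$. It is a log-concave prior with the same support as $w$. It has its own mean $f_U$, and its own eigenvalues, computed with the weight $1/f_U$. Define

$$d_n^*=E\,d_n(w_U),\qquad L_n^*=E\,L_n(w_U).$$

Given $U$, let $W$ be the Gaussian observation associated with $w_U$. Up to a change of coordinates, $W=\theta+(nJ_U)^{-1/2}Z'$, where $J_U=\int\phi\phi^T/f_U$ and $Z'$ is a new standard normal vector. All of the preceding results apply to $w_U$ and $W$, conditionally on $U$.

*Lemma 5:* We have $d_n^*\ge cd_n$. Moreover, for an absolute constant $C_1$,

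$$E\,D(f\|f_{U,W})\le C_1d_n^*/n .$$

*Proof:* Lemma 3 with $V=U$ and $K=1$, together with (2), gives

$$nE\int\frac{v_U}{\max\{\bar f,f_U\}}\ge cd_n .$$

Let $\kappa_j$ be the eigenvalues of the covariance of $w_U$ for the weight $1/\max\{\bar f,f_U\}$. Their sum is the last integral. Eigenvalues increase with the weight. Comparison with the weight $1/\bar f$ and (P4) show that $\kappa_j\le1/n$. Comparison with the weight $1/f_U$ then shows that

$$d_n(w_U)\ge\sum_j\frac{n\kappa_j}{1+n\kappa_j}\ge\frac n2\sum_j\kappa_j .$$

This proves the first claim.

Let $q=\max\{f_{U,W},f_U/2\}$. The posterior mean minimizes expected divergence, and $\log y\le y-1$, so

$$E\,D(f\|f_{U,W})\le E\,D\Big(f\,\Big\|\,\frac q{\int q}\Big)\le E\int\Big(f\log\frac fq-f+q\Big)\le E\int\frac{(f-q)^2}q .$$

Considering the cases $f\ge f_U/2$ and $f<f_U/2$ separately, we find

$$\frac{(f-q)^2}q\le\frac{2(f-f_{U,W})^2}{f_U}+f_U\,1\{f<f_U/2\}.$$

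The expected integral of the first term is at most $2d_n^*/n$, by (2) for $w_U$. That of the second is at most $Cd_n/n\le Cd_n^*/n$, by Lemma 4 and the first claim. $\square$

We can now bound the prediction error from above. Let $m=\lfloor n/2\rfloor$. Monotonicity of $r_n$ and the chain rule give

$$\begin{aligned}(n-m)\,r_n&\le I(f;X_{m+1},\ldots,X_n\mid X^m)\\
&\le I(f;U\mid X^m)+I(f;W\mid U,X^m)+nE\,D(f\|f_{U,W})\\
&\le Cd_n^* .\end{aligned}\tag{5}$$

The last step uses Lemma 2 for $w$ and for $w_U$, and then Lemma 5.

For the lower bound, let $V=(U,W,X^n)$. By (2) for $w_U$ and Lemma 5,

$$I(f;W,X^n\mid U)\le L_n^*+C_1d_n^* . \tag{6}$$

Apply Lemma 3 to the prior $w_U$ and the observation $(W,X^n)$, with $K=C_1+1$, and average over $U$. Subtracting (6) leaves

$$nE\int\frac{v_V}{f_V}\ge cd_n^* .$$

The posterior given $V$ is log-concave, since its likelihood is a product of Gaussian factors and the affine factors $f(X_i)$. If $Y\ge0$ is log-concave and $Y'$ is an independent copy, then (P2) and the Cauchy–Schwarz inequality give

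$$\mathrm{Var}\,Y\le C(E|Y-Y'|)^2\le C\,(EY)\,\mathrm{Var}\sqrt Y. \tag{7}$$

Applying (7) to $f(x)$ given $V$, we conclude that

$$r_{n+1}\ge\rho_n\ge E\int\mathrm{Var}\big(\sqrt f\mid V\big)\ge c\,d_n^*/n. \tag{8}$$

We turn to the redundancy. By (8), Lemma 5 and (1),

$$I_n=\sum_{t=1}^nr_t\ge c\sum_j\sum_{t=1}^n\frac{\lambda_j}{1+t\lambda_j}\ge cL_n .$$

Since $U$ and $X^n$ are independent given $f$, the same bound for $w_U$ yields $I_n\ge I(f;X^n\mid U)\ge cL_n^*$. Lemma 1 with $V=X^n$ and $t=n/c_0$, combined with Lemma 2, yields $I_n\ge L_n-Cd_n$.

In the other direction, (2) and (6) give $I_n\le L_n+L_n^*+C_1d_n^*$, where $d_n^*\le2L_n^*$. Using $U$ alone, we also have

$$I_n\le I(f;U)+nE\,D(f\|f_U)\le I(f;U)+nE\int\frac{v_U}{f_U}. \tag{9}$$

The last term is at least $d_n^*$ by definition, and at most $C\beta_nd_n$ by Lemma 4.

It remains to treat infinite-dimensional priors. Quantize the observations by a refining sequence of finite partitions that generates the $\sigma$-field. Each quantized prior is finite-dimensional and log-concave. Its ratio $f/\bar f$ is the conditional expectation of the original ratio under the law with density $\bar f$. By (1) and martingale convergence, these ratios converge in mean square.

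The covariance operators of the quantized priors are therefore compressions of one trace-class operator, and their eigenvalues increase to the $\lambda_j$. Thus $L_n$ and $d_n$ converge. So do $I_n\le Cn$ and its increments $r_n$, by continuity of mutual information under refinement. Quantization does not increase $\beta$, by Jensen's inequality. For such a prior we *define* $d_n^*$ and $L_n^*$ as the upper limits along the partitions. All the bounds on $I_n$, $r_n$, $r_{n+1}$ and $d_n^*$ then pass to the limit.

For $\rho_n$, fix one partition. Given the unquantized data $X^n$, its cell probabilities have a log-concave law, because this law is a weak limit of their posteriors given quantized data. Hellinger distance decreases under quantization, and divergence is at most the chi-square distance. Hence (7) gives

$$\rho_n\ge c\,I(f;\text{cell of }X_{n+1}\mid X^n).$$

Refining the partition gives $\rho_n\ge cr_{n+1}$. We have proved the following theorem.

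*Theorem 1:* There are absolute constants $c,C>0$ such that, for every log-concave prior other than a point mass and every $n\ge1$,

$$c\,\frac{d_n^*}n\le\rho_n\le r_n\le C\,\frac{d_n^*}n,\qquad c\,(L_n+L_n^*)\le I_n\le C\,(L_n+L_n^*).$$

Furthermore, with $\beta_n=\min\{\beta,\log(2+n/d_n)\}$,

$$cd_n\le d_n^*\le C\beta_nd_n,\qquad\max\{cL_n,\ L_n-Cd_n\}\le I_n\le L_n+C\beta_nd_n .$$

In particular, if $\beta<\infty$, then $I_n\asymp L_n$ and $r_n\asymp\sum_j\min\{\lambda_j,1/n\}$, with constants depending only on $\beta$. If also $d_n=o(L_n)$, as when $\lambda_j\asymp e^{-j}$, then $I_n/L_n\to1$.

The logarithm in $\beta_n$ is attained. Take $n^{-1/2}\le\delta\le1$, and let $u,\xi_1,\ldots,\xi_n$ be independent and uniform on $[0,1]$. On the alphabet $\{0,\ldots,n\}$ put

$$f(i)=\frac{u+\delta\xi_i}{4n}\quad(1\le i\le n),\qquad f(0)=1-\sum_{i\ge1}f(i).$$

The covariance is the sum of a rank-one part due to $u$ and a part due to the $\xi_i$. The latter has trace at most $C\delta^2$ and has $n$ eigenvalues of at least $c\delta^2/n$. So $d_n\asymp n\delta^2$.

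Given $u$, the prior is log-concave with $n$ eigenvalues of at least $c\delta^2/(n(u+\delta))$. Revealing $u$ cannot increase the prediction error, so Theorem 1 gives

$$r_n\ge c\,E\frac{\delta^2}{u+\delta}\ge c\,\frac{d_n}n\log\Big(2+\frac n{d_n}\Big).$$

If $n\delta^2\ge\log n$, then also $L_n\asymp d_n$, while $I_n\ge nr_n$. Hence the prior covariance alone does not determine the order of $I_n$ through $L_n$, or of $r_n$ through $d_n$, when $\beta$ is unrestricted.

## IV. Minimax and Pointwise Lower Bounds

A Bayes risk is a lower bound on the minimax risk, so Theorem 1 has the following consequence.

*Corollary 1:* If a class $\mathcal F$ carries a log-concave prior with eigenvalues $\lambda_j$, then for every $n\ge1$

$$\inf_{q_n}\sup_{f\in\mathcal F}D(f^n\|q_n)\ge c\sum_j\log(1+n\lambda_j),\qquad\inf_{\hat f}\sup_{f\in\mathcal F}E_fH^2(f,\hat f)\ge c\sum_j\min\Big\{\lambda_j,\frac1n\Big\}.$$

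For the smooth classes of [19], let $\chi\neq0$ be smooth, with compact support in $(0,1)$ and integral zero. For a small $\gamma>0$ and independent $\xi_{li}$ uniform on $[-1,1]$, set

$$f(x)=1+\gamma\sum_l2^{-ls}\sum_{i=0}^{2^l-1}\xi_{li}\,\chi(2^lx-i).$$

A single level $l$ is a solid version of Yu's hypercube. It has $2^l$ eigenvalues of order $2^{-l(2s+1)}$, and the choice $2^l\asymp n^{1/(2s+1)}$ recovers her lower bound.

If $s$ is not an integer, the sum over all levels stays in her class. Indeed, for the fractional part $\nu$ of $s$, the sum $\sum_l\min\{2^{-l\nu},2^{l(1-\nu)}|x-y|\}$ is $O(|x-y|^\nu)$. The levels up to $l$ have rank below $2^{l+1}$ and the others have trace $O(2^{-2sl})$, so $\lambda_j\asymp j^{-2s-1}$. As $\frac12\le f\le\frac32$, this one prior has $I_n\asymp n^{1/(2s+1)}$ for all $n$.

The same rate holds after conditioning on any closed convex set of probability $p>0$, although the coefficients may then be dependent. Such conditioning multiplies the variance in each direction by at most $1/p$ and, by (P5) with $m=1$, by at least $cp^2$.

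Theorem 1 also covers mixture families uniformly in their components, which may be nearly or exactly linearly dependent.

*Corollary 2:* Let $p_1,\ldots,p_M$ be arbitrary densities, and let $f=\sum_i\pi_ip_i$, where $\pi$ is Dirichlet with parameters $\alpha_i\ge2$. Put $\alpha=\sum_i\alpha_i$. Let $\gamma_1,\ldots,\gamma_{M-1}$ be the eigenvalues of the matrix

$$\Big(\frac{\sqrt{\alpha_i\alpha_l}}\alpha\int\frac{p_ip_l}{\bar f}\Big)_{i,l}$$

that remain after one eigenvalue equal to $1$ is removed. Then, with absolute constants,

$$I_n\asymp\sum_j\log\Big(1+\frac{n\gamma_j}\alpha\Big),\qquad r_n\asymp\sum_j\frac{\gamma_j}{\alpha+n\gamma_j}.$$

The lower bounds hold whenever all $\alpha_i\ge1$.

*Proof:* The prior is log-concave when all $\alpha_i\ge1$. With $\bar\pi_i=\alpha_i/\alpha$, the covariance of $\pi$ is $(\operatorname{diag}\bar\pi-\bar\pi\bar\pi^T)/(\alpha+1)$. The vector $(\sqrt{\bar\pi_i})$ is an eigenvector of the displayed matrix with eigenvalue $1$. Hence $\lambda_j=\gamma_j/(\alpha+1)$.

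The ratio $f(x)/\bar f(x)$ is a convex combination of the $\pi_i/\bar\pi_i$. For $\alpha_i\ge2$,

$$E(\bar\pi_i/\pi_i)^{3/2}=\bar\pi_i^{3/2}\,\frac{\Gamma(\alpha_i-3/2)\,\Gamma(\alpha)}{\Gamma(\alpha_i)\,\Gamma(\alpha-3/2)}\le C.$$

So $\beta\le C$ by Jensen's inequality, and Theorem 1 applies. $\square$

We finish with a pointwise bound in the sense of Rissanen. Fix a code $q_n$ and numbers $B\ge1$ and $R>0$, and let

$$A=\{f:\ f\le B\bar f,\ \ D(f^n\|q_n)\le R\}.$$

Suppose that $w$ is finite-dimensional and $w(A)>0$, and draw $f$ from $w$ conditioned on $A$. Then $I(f;X^n)\le R$. Since prediction errors are nonincreasing, $E\,D(f\|f_{X^n})\le R/n$. Both $f$ and $f_{X^n}$ are at most $B\bar f$, so

$$E\|f-f_{X^n}\|^2\le4B\,EH^2(f,f_{X^n})\le4BR/n .$$

Lemma 1 with $t=n/c_0$ now gives $(1+2B/c_0)R\ge L_n+\log w(A)$. Quantization preserves both conditions defining $A$, so the bound extends to infinite dimension as before. This proves the first part of the next theorem.

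*Theorem 2:* For every log-concave prior $w$, every code $q_n$, and all $B\ge1$ and $R>0$,

$$w\{f:\ f\le B\bar f,\ D(f^n\|q_n)\le R\}\le\exp(CBR-L_n).$$

If $w$ is infinite-dimensional, then for every sequence of codes and $w$-almost every $f$ with $f/\bar f$ bounded,

$$\liminf_{n\to\infty}\frac{D(f^n\|q_n)}{L_n}\ge\frac c{\operatorname{ess\,sup}(f/\bar f)}.$$

For the second part, note that $L_n/\log n\to\infty$ when infinitely many $\lambda_j$ are positive. Take $R=L_n/(2CB)$ and apply the Borel–Cantelli lemma for each integer $B$. For a prior symmetric about its mean, $f\le2\bar f$ holds automatically.

*Remarks:*

1) Within constants, a direction with standard deviation $\sqrt{\lambda_j}$ adds one unit to $d_n$ if $\sqrt{\lambda_j}\ge n^{-1/2}$, and adds $n\lambda_j$ otherwise. For log-concave priors this gives a precise form to the role of the distance $n^{-1/2}$ suggested in [19].

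2) Theorem 1 in turn implies the slicing theorem. Embed the uniform law on a convex body of $\mathbb R^k$ affinely in a simplex, so that $f\ge\bar f/2$. Then (9) gives $I_n\le I(f;U)+2k$. As $n\to\infty$, the difference $I(f;U)-L_n$ tends to $h(\theta)-\frac12\sum_j\log(2\pi e\lambda_j)$. The bound $I_n\ge L_n-Cd_n$ makes this limit at least $-(C+2)k$, which is (P5) for the body.

3) Log-concavity cannot simply be dropped: a two-point prior has $I_n\le\log2$, while $L_n\to\infty$. Our results do not cover Dirichlet processes, or priors that are log-concave only in $\log f$. Nor is a log-concave prior always least favorable. On the full simplex with $M$ letters, one observation has capacity $\log M$, whereas (1) gives $I_1\le C$ for every log-concave prior.
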